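\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{obs}{Observation}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Sum-Based Hierarchical Smoothing with Polylogarithmically Many Lookups: Additive Approximation on Every DAG}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{Sum-Based Hierarchical Smoothing}, introduced by Benabbas, Lee, Oren and Ye, every vertex of a directed acyclic graph has a target value, and one seeks the closest non-negative vector in which every vertex is at least the sum of its children. We show that, up to an additive error, this problem can be solved \emph{locally} on every DAG.

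Suppose that the $n$-vertex graph is known in advance, and that the targets lie in $[0,1]$ and are accessed by lookups. For any fixed $\epsilon>0$, after nearly linear time preprocessing of the graph alone, the smoothed value of any vertex can be computed from $2^{\tilde O(1/\epsilon)}\log^4 n$ non-adaptive lookups. With probability $0.99$, these values satisfy all the constraints exactly and have $\ell_1$ cost at most $\OPT+\epsilon n$. The optimum itself can be estimated within $\epsilon n$ from $2^{\tilde O(1/\epsilon)}$ lookups, whatever the size, depth and degrees of the graph. We prove that $2^{\tilde\Omega(1/\epsilon)}$ lookups are necessary for both tasks.

The upper bounds allow arbitrary non-negative coefficients in the sums, and so they also cover averages. By a known lower bound for monotonicity testing, non-adaptive algorithms of this kind do not exist for Isotonic Regression, where the sum is replaced by a maximum.
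\end{abstract}

\section{Introduction}
Search and recommendation systems often score an input against the topics of a large taxonomy. The scores come from learned models and need not respect the taxonomy. A medical query may, for example, score higher on \emph{pneumonia} and \emph{asthma} together than on their common parent \emph{lung disease}. Lowering the score of \emph{pneumonia} also affects its other parent, \emph{infection}, and through it the best scores for many other topics.

Benabbas, Lee, Oren and Ye~\cite{bloy} formalized the repair of such scores as the \emph{Sum-Based Hierarchical Smoothing} problem (SBHSP). The input is a DAG with a vector $a$ of target values. The goal is to minimize $\|x-a\|_p$ over non-negative $x$ in which each $x_v$ is at least the sum of the values of the children of $v$. They considered linear programming too slow for taxonomies of realistic size, and gave a quadratic time algorithm for trees and $p=1$. They asked about general DAGs, even with approximation, about the $\ell_2$-norm, and about averages in place of sums.

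In this application the two parts of the input play different roles. The taxonomy is fixed and can be preprocessed. The targets change with every search query, each costs one evaluation of a model, and usually only a few smoothed values are wanted. Even a linear time algorithm would have to evaluate the model on every topic for every search query. We therefore ask how many targets must be \emph{read} to produce one smoothed value. Values produced separately must fit together into one near-optimal solution, and the constraints must hold exactly.

\paragraph{Contributions:} We state our results here for a known DAG with targets in $[0,1]$. Weights and other known ranges are treated in Section~\ref{sec:prelim}. Let $\OPT$ be the optimal $\ell_1$ cost, and write $Q(\epsilon)=2^{O(\epsilon^{-1}\log^2(1/\epsilon))}$.

Our main result (Theorem~\ref{thm:main}) is that on every DAG, each smoothed value can be computed from $Q(\epsilon)\log^4 n$ targets, whose positions are chosen at random in advance. With probability $0.99$ the resulting vector is exactly feasible and has cost at most $\OPT+\epsilon n$. Our second result (Theorem~\ref{thm:estimate}) is that $Q(\epsilon)$ lookups suffice to estimate $\OPT$ within $\epsilon n$. This number does not depend on the graph at all. Third, both tasks require $2^{\Omega(\epsilon^{-1}/\log(1/\epsilon))}$ lookups, even adaptively and on DAGs of bounded depth and degree (Theorem~\ref{thm:lower}). Thus the lookup complexity of estimating the smoothing cost is $2^{\tilde\Theta(1/\epsilon)}$. For nearly feasible targets a polynomial dependence on $1/\epsilon$ is enough, and in particular feasibility can be tested with $\mathrm{poly}(1/\epsilon)$ lookups (Theorem~\ref{thm:test}).

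The upper bounds hold for any non-negative linear combination of the children. They extend to the $p$-th power of the $\ell_p$-norm, $p<\infty$, when the upper ends of the target ranges themselves satisfy the constraints, as they do for averages (Theorem~\ref{thm:lp}). All our guarantees have an additive term, and Remark~\ref{rem:additive} explains why. SBHSP was proposed as a more challenging relative of isotonic regression. In terms of non-adaptive lookups it turns out to be easier, since isotonic regression needs $n^{\Omega(1/\log\log n)}$ of them for both tasks (Remark~\ref{rem:iso}).

The algorithm describes a solution by its \emph{slacks}, the amounts by which vertices exceed the sums of their children. The key structural fact is that, in suitable units, some near-optimal solution has all its slacks bounded by $O(1/\epsilon)$, on every DAG. Such slacks can be found by $\tilde O(1/\epsilon)$ rounds of an iterative method in which each vertex consults a few random ancestors and descendants. It remains to turn slacks into values. Ordinary sampling would violate the constraints, and a safety margin at each level would make the error grow with the depth. We instead build sparse summaries in which mass is resampled in only $O(\log n)$ stages, however far it travels.

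\paragraph{Organization:} Section~\ref{sec:previous} reviews earlier work and Section~\ref{sec:prelim} defines the model. Section~\ref{sec:approach} computes the slacks and estimates the optimum. Section~\ref{sec:alg} produces exactly feasible values, and Section~\ref{sec:conclusion} lists open problems. Appendix~\ref{app:lp} treats other norms and graphs with cycles, Appendix~\ref{app:test} treats nearly feasible targets, and Appendix~\ref{app:lower} contains the lower bounds.

\section{Previous Work}\label{sec:previous}
Besides the algorithm for trees, \cite{bloy} gives an algorithm for the $\ell_\infty$-norm on DAGs and an approximation scheme for bilayer graphs. The same constraints on trees were studied as a statistical model by Chatterjee and Lafferty~\cite{cl} and by Wang~\cite{wang}. Kyng, Rao and Sachdeva~\cite{krs} gave fast algorithms for isotonic regression on DAGs. All these works read the whole input. We know of no earlier sublinear bound for SBHSP on general DAGs.

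Our model is the local reconstruction model of Saks and Seshadhri~\cite{ss}; see also~\cite{rtvx}. We measure error as in the $L_p$-testing framework of Berman, Raskhodnikova and Yaroslavtsev~\cite{bry}. Their bounds for monotonicity on a line are independent of its length, and on a line SBHSP coincides with isotonic regression. For general partial orders, Fischer et al.~\cite{fln} proved that non-adaptive monotonicity testers for Boolean functions need $n^{\Omega(1/\log\log n)}$ queries. Yoshida~\cite{yoshida} raised this to $n^{1/2-o(1)}$ for real values under Hamming distance. The local monotonicity corrector of Lange, Rubinfeld and Vasilyan~\cite{lrv} has a cost that grows with the number of elements comparable to a given one.

Several of our tools have a history. Recursive simulation of an algorithm with few rounds is due to Parnas and Ron~\cite{pr}. Bounds for local algorithms typically depend on the maximum degree $\Delta$, as in the $\Delta^{O(1/\epsilon)}$ bound for bipartite matching of Cohen and Roghani~\cite{cr}. Nested sampling appears in~\cite{kmn}. The closest precedent for Section~\ref{sec:approach} is the work of Cetin, Chen and Goldberg~\cite{ccg}, who recursively evaluate a sampled gradient method for online stochastic packing.

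The construction in Lemma~\ref{lem:spread} adapts the classical resolvent approximation of excessive functions by potentials~\cite{bg}. What we add is a normalization that makes its error uniform over all graphs. Algorithm~\ref{alg:slacks} is a linearized method of multipliers, analyzed through relative smoothness~\cite{bbt}. Sherman~\cite{sherman} obtained a $1/\epsilon$ rate in this geometry by another method. Section~\ref{sec:alg} combines the merging step for Misra--Gries summaries~\cite{mg,ach} with randomness shared across a DAG, as in~\cite{cohen}. Our lower bound embeds the Gaussian Forrelation problem~\cite{aa}.

\section{Preliminaries}\label{sec:prelim}
A \emph{hierarchy} is a DAG $G=(V,E)$ with $n\ge2$ vertices and $m$ edges, together with the following data. Each vertex $v$ has a weight $w_v>0$, a \emph{cap} $b_v>0$, and a coefficient $A_{vu}>0$ for each $u$ in its set of children $C(v)$. The other entries of the matrix $A$ are zero. A vector $x$ is \emph{feasible} if $x\ge0$ and $x\ge Ax$. SBHSP has $A_{vu}=1$, and the average constraint has $A_{vu}=1/|C(v)|$. For targets $a_v\in[0,b_v]$ let
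\[
\cost(x)=\sum_v w_v|x_v-a_v|,\qquad \OPT=\min_{x\text{ feasible}}\cost(x),\qquad B=\sum_v w_vb_v .
\]
The caps restrict only the targets. With unit weights and caps, $B=n$.

A \emph{local smoother} has two parts. A randomized preprocessing step sees the hierarchy but not the targets. A deterministic procedure then receives a vertex $v$, looks up some targets, and returns $x_v$. Nothing is remembered between requests, so the preprocessing and $a$ determine a single vector $x$. We call it an \emph{$(\epsilon,\delta)$-smoother} if for every $a$, with probability at least $1-\delta$, the vector $x$ is feasible and $\cost(x)\le\OPT+\epsilon B$. It is \emph{non-adaptive} if the positions looked up do not depend on $a$. Throughout, $\epsilon,\delta\in(0,1/2]$. Running times count operations on real numbers, including exponentials and random draws.

\paragraph{Normalization.} Divide $x_v$ and $a_v$ by $b_v$, replace $A_{vu}$ by $A_{vu}b_u/b_v$, and divide all costs by $B$. In the proofs of the upper bounds we may thus assume
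\[
a\in[0,1]^V,\qquad \cost(x)=\av{|x-a|},\qquad\text{where }\av{f}=\sum_v\pi_vf_v
\]
and $\pi_v=w_vb_v/B$ is a probability distribution. Products and functions of vectors are taken coordinatewise, and $\E$ refers to the randomness of the algorithm. Since $0$ is feasible, $\OPT\le1$, and so every optimal $x$ has $\av{x}\le2$.

\paragraph{Slacks.} Let $P=(I-A)^{-1}=\sum_{j\ge0}A^j\ge0$. One unit of slack at $u$ contributes $g_u=\sum_v\pi_vP_{vu}\ge\pi_u$ to $\av{x}$. We measure slack at $u$ in units of $c_u=\pi_u/g_u$, and define
\[
\Gamma=P\,\mathrm{diag}(c),\qquad h=\Gamma\one,\qquad \Gamma^*_{uv}=\pi_v\Gamma_{vu}/\pi_u=\pi_vP_{vu}/g_u .
\]
The following facts are immediate from the definitions.

\begin{obs}\label{obs:basic}
\textup{(i)} $x=\Gamma\sigma$ is the unique solution of $x-Ax=c\sigma$, and it is feasible if and only if $\sigma\ge0$.
\textup{(ii)} The rows of $\Gamma^*$ are probability distributions, and $\av{\beta\,\Gamma\sigma}=\av{\sigma\,\Gamma^*\beta}$. In particular $\av{\Gamma\sigma}=\av{\sigma}$ and $\av h=1$.
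\textup{(iii)} The coordinatewise minimum of two feasible vectors is feasible.
\end{obs}

\section{The Algorithmic Approach for $\ell_1$}\label{sec:approach}
A first attempt is to repair violated constraints for a few rounds, passing messages along edges. This fails already on a path with targets $1$ on the lower half and $0$ on the upper half. Only one constraint is violated, yet half of the vertices must change. We therefore optimize over the slack vector $\sigma$ and apply $\Gamma$ and $\Gamma^*$, which act over long distances, by sampling.

\begin{lemma}\label{lem:tables}
In $O(n+m)$ time one can generate a random map $d:V\to V$ with $\Pr[d(v)=i]=\Gamma_{vi}/h_v$ for all $v,i$, and a random map $e:V\to V$ with $\Pr[e(u)=i]=\Gamma^*_{ui}$ for all $u,i$.
\end{lemma}
\begin{proof}
We have $h_v=c_v+\sum_uA_{vu}h_u$. Going bottom-up, set $d(v)=v$ with probability $c_v/h_v$, and $d(v)=d(u)$ with probability $A_{vu}h_u/h_v$ for each child $u$. Similarly $g_u=\pi_u+\sum_vg_vA_{vu}$. Going top-down, set $e(u)=u$ with probability $\pi_u/g_u$, and $e(u)=e(v)$ with probability $g_vA_{vu}/g_u$ for each parent $v$. The claims follow by induction from $P=I+AP$ and $P=I+PA$.
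\end{proof}

Fix $t\in(0,1/2]$ and put
\[
M=3/t,\qquad k=\lceil10^4t^{-8}\rceil,\qquad T=\lceil(12\ln M+5)/t\rceil .
\]
Using $k$ independent maps of each kind, define the unbiased estimates
\[
(\hat\Gamma\sigma)_v=\frac{h_v}k\sum_{j=1}^k\sigma_{d_j(v)},\qquad
(\hat\Gamma^*\beta)_u=\frac1k\sum_{j=1}^k\beta_{e_j(u)} .
\]
Each application of $\hat\Gamma$ or $\hat\Gamma^*$ to a vector uses its own independent maps, generated during preprocessing. We never need independence between different vertices.

We write the loss at a vertex as $\phi(z)=\max_{|\gamma|\le1}\{\gamma z-\omega(\gamma)\}$, and let
\[
F(\sigma)=\av{\phi(\Gamma\sigma-a)} .
\]
For the $\ell_1$-norm $\omega=0$ and $\phi(z)=|z|$. For the sake of Appendix~\ref{app:lp} we use only that $\omega$ is even, convex and $1$-Lipschitz on $[-1,1]$, with $\omega(0)=0$. Then $\phi$ is $1$-Lipschitz and non-decreasing in $|z|$, and $\max(0,|z|-1)\le\phi(z)\le|z|$. For $\beta\in[-1,1]$ define
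\begin{equation}\label{eq:psi}
\psi(z,\beta)=\max_{|\gamma|\le1}\Big\{\gamma z-\omega(\gamma)-\tfrac12(\gamma-\beta)^2\Big\}\le\phi(z),
\end{equation}
and let $\theta(z,\beta)$ be the maximizer. For the $\ell_1$-norm, $\theta(z,\beta)$ is $z+\beta$ clipped to $[-1,1]$. In general it is a proximal map evaluated at $z+\beta$, so it is non-decreasing and $1$-Lipschitz in $z$, and $\partial\psi/\partial z=\theta$. The expression in braces has slope at least $z-3$ in $\gamma$, so
\begin{equation}\label{eq:sat}
\theta(z,\beta)=1\quad\text{whenever }z\ge3 .
\end{equation}

\begin{algorithm}[ht]
\caption{Find-Slacks}\label{alg:slacks}
$\sigma^0\leftarrow\one$, $\beta^0\leftarrow0$\;
\For{$s\leftarrow0$ \KwTo $T-1$}{
$\alpha^s\leftarrow\theta(\hat\Gamma\sigma^s-a,\ \beta^s)$\;
$\sigma^{s+1}\leftarrow\clip_{[t,M]}\big(\sigma^s\exp(-\tfrac14\hat\Gamma^*\alpha^s)\big)$\;
$\beta^{s+1}\leftarrow\theta(\hat\Gamma\sigma^{s+1}-a,\ \beta^s)$\;
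}
\Return $\bar\sigma=\frac1T\sum_{s=1}^T\sigma^s$\;
\end{algorithm}

\begin{thm}\label{thm:slacks}
The output $\bar\sigma\in[t,M]^V$ of Algorithm~\ref{alg:slacks} satisfies $\E F(\bar\sigma)\le\OPT+5t$. Given the random maps, any one coordinate of $\bar\sigma$ can be computed with $Q(t)$ operations and non-adaptive lookups.
\end{thm}

The proof has three ingredients. We show that a near-optimal slack vector lies in $[t,M]^V$, that a constant step size is safe, and that the sampling errors are small.

The first of these is where the structure of the problem enters. Optimal slacks can be very concentrated. On an unweighted path, the vector $x=\one$ has $\sigma=n$ at the leaf and $\sigma=0$ elsewhere, which sampling would miss. The next lemma spreads the slack upward at little cost.

\begin{lemma}\label{lem:spread}
There is $\sigma^*\in[t,M]^V$ with $\av{\sigma^*}\le3$ and $F(\sigma^*)\le\OPT+3t$.
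\end{lemma}
\begin{proof}
Let $x$ be optimal with $\av x\le2$, and let $D=\{v:x_v\le2\}$. Define $y$ bottom-up by
\begin{equation}\label{eq:spread}
y_v=\frac{t\,(Ay)_v+c_vx_v}{t+c_v}\quad(v\in D),\qquad\quad y_v=(Ay)_v\quad(v\notin D).
\end{equation}
Since $Ax\le x$, induction gives $0\le y\le x$. For $v\in D$ we have $t(y_v-(Ay)_v)=c_v(x_v-y_v)$. Hence $y=\Gamma\sigma$, where $\sigma_v=(x_v-y_v)/t$ on $D$ and $\sigma_v=0$ elsewhere. Thus $0\le\sigma\le2/t$ and $\av\sigma=\av y\le2$.

Now compare the losses of $y$ and $x$. If $v\notin D$, then $a_v\le1<x_v-a_v$, so $|y_v-a_v|\le x_v-a_v$ and the loss does not increase. If $v\in D$, it increases by at most $x_v-y_v=t\sigma_v$. Therefore $F(\sigma)\le\OPT+t\av\sigma\le\OPT+2t$. Take $\sigma^*=\sigma+t\one$, which adds at most $t\av h=t$.
\end{proof}

For positive numbers let $\kl(x',x)=x'\ln(x'/x)-x'+x\ge0$, and for positive vectors let $\KL(\sigma',\sigma)=\av{\kl(\sigma',\sigma)}$. Lemma~\ref{lem:spread} gives a bound that does not involve $n$:
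\begin{equation}\label{eq:kl}
\KL(\sigma^*,\one)\le3\ln M+1 .
\end{equation}

\begin{lemma}\label{lem:smooth}
Fix $\beta\in[-1,1]^V$ and let $\Psi(\sigma)=\av{\psi(\Gamma\sigma-a,\beta)}$. For positive vectors $\sigma,\sigma'$ and $\nabla=\Gamma^*\theta(\Gamma\sigma-a,\beta)$,
\[
0\le\Psi(\sigma')-\Psi(\sigma)-\av{\nabla(\sigma'-\sigma)}\le4\KL(\sigma',\sigma).
\]
\end{lemma}
\begin{proof}
Fix $v$ and let $f(x)=\psi(x-a_v,\beta_v)$. Its derivative is non-decreasing and $1$-Lipschitz, and by~\eqref{eq:sat} it is constant for $x\ge4$. So $0\le f''(x)\le4/x$ for almost all $x>0$, and both $f$ and $4x\ln x-f(x)$ are convex. This gives
\[
0\le f(x')-f(x)-f'(x)(x'-x)\le4\,\kl(x',x).
\]
Substitute $x=(\Gamma\sigma)_v$ and $x'=(\Gamma\sigma')_v$. By the log-sum inequality, $\kl(x',x)\le\sum_u\Gamma_{vu}\kl(\sigma'_u,\sigma_u)$. Average over $v$ and apply Observation~\ref{obs:basic}(ii).
\end{proof}

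\begin{lemma}\label{lem:noise}
Let $\eta=t^2/8$. For fixed $\sigma\in[t,M]^V$, $\beta\in[-1,1]^V$ and every $v$,
\[
\E\big|\theta((\hat\Gamma\sigma)_v-a_v,\beta_v)-\theta((\Gamma\sigma)_v-a_v,\beta_v)\big|\le\eta,
\qquad \E\big|(\hat\Gamma^*\beta)_v-(\Gamma^*\beta)_v\big|\le\eta .
\]
\end{lemma}
\begin{proof}
If $h_v\ge4/t$, then $(\hat\Gamma\sigma)_v$ and $(\Gamma\sigma)_v$ are both at least $th_v\ge4$, so both values of $\theta$ equal $1$. Otherwise the standard deviation of $(\hat\Gamma\sigma)_v$ is at most $h_vM/\sqrt k\le12/(t^2\sqrt k)\le\eta$, and $\theta$ is $1$-Lipschitz. The standard deviation of $(\hat\Gamma^*\beta)_v$ is at most $1/\sqrt k\le\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slacks}]
Let $\Psi_s$ and $\nabla^s$ be as in Lemma~\ref{lem:smooth} for $\beta=\beta^s$ and $\sigma=\sigma^s$. Let $\hat\nabla^s=\hat\Gamma^*\alpha^s$ be the estimate used by the algorithm. Each $\sigma_u^{s+1}$ minimizes $\hat\nabla^s_u\,\xi+4\,\kl(\xi,\sigma^s_u)$ over $\xi\in[t,M]$. The first-order optimality condition gives, coordinatewise,
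\[
\hat\nabla^s(\sigma^{s+1}-\sigma^*)\le4(\sigma^*-\sigma^{s+1})\ln\frac{\sigma^{s+1}}{\sigma^s}
=4\big[\kl(\sigma^*,\sigma^s)-\kl(\sigma^*,\sigma^{s+1})-\kl(\sigma^{s+1},\sigma^s)\big].
\]
The two inequalities of Lemma~\ref{lem:smooth} give
\[
\Psi_s(\sigma^{s+1})-\Psi_s(\sigma^*)\le\av{\nabla^s(\sigma^{s+1}-\sigma^*)}+4\KL(\sigma^{s+1},\sigma^s).
\]
Since $\Psi_s\le F$, we obtain
\begin{equation}\label{eq:primal}
\Psi_s(\sigma^{s+1})\le F(\sigma^*)+4\KL(\sigma^*,\sigma^s)-4\KL(\sigma^*,\sigma^{s+1})+M\av{|\hat\nabla^s-\nabla^s|}.
\end{equation}
Let $\tilde\beta^{s+1}=\theta(\Gamma\sigma^{s+1}-a,\beta^s)$. The expression maximized in~\eqref{eq:psi} is $1$-strongly concave. Its maximum therefore exceeds its value at any $\gamma\in[-1,1]$ by at least
\[
\tfrac12(\gamma-\tilde\beta^{s+1})^2\ge\tfrac12(\gamma-\beta^{s+1})^2-2|\beta^{s+1}-\tilde\beta^{s+1}|
\]
in each coordinate. Hence for every $\gamma\in[-1,1]^V$,
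\begin{equation}\label{eq:dual}
\Psi_s(\sigma^{s+1})\ge\av{\gamma(\Gamma\sigma^{s+1}-a)-\omega(\gamma)-\tfrac12(\gamma-\beta^s)^2+\tfrac12(\gamma-\beta^{s+1})^2-2|\beta^{s+1}-\tilde\beta^{s+1}|}.
\end{equation}
Combine \eqref{eq:primal} and \eqref{eq:dual} and average over $s$. The $\KL$ terms and the squares telescope, leaving
\begin{align*}
\av{\gamma(\Gamma\bar\sigma-a)-\omega(\gamma)}\le{}& F(\sigma^*)+\frac{4\KL(\sigma^*,\one)+\frac12}{T}\\
&+\frac1T\sum_{s=0}^{T-1}\av{M|\hat\nabla^s-\nabla^s|+2|\beta^{s+1}-\tilde\beta^{s+1}|}.
\end{align*}
This holds for every outcome and every $\gamma$, and the maximum of the left side over $\gamma$ is $F(\bar\sigma)$. By~\eqref{eq:kl}, the second term on the right is at most $t$.

Each step uses maps that are independent of its input, so Lemma~\ref{lem:noise} applies conditionally on the earlier steps. It gives $\E|\beta_v^{s+1}-\tilde\beta_v^{s+1}|\le\eta$. It also gives $\E|\hat\nabla^s_u-\nabla^s_u|\le2\eta$: one $\eta$ comes from $\hat\Gamma^*$, and the other from the errors in $\alpha^s$, averaged over a row of $\Gamma^*$. The last term thus has expectation at most $(2M+2)\eta\le t$, and $\E F(\bar\sigma)\le F(\sigma^*)+2t\le\OPT+5t$.

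Finally, the loop computes $3T$ vectors. A coordinate of any of them depends on at most one target and $k+1$ coordinates of earlier vectors, at positions fixed by the maps. Recursive evaluation of a coordinate of $\bar\sigma$ therefore takes $k^{O(T)}=Q(t)$ steps.
\end{proof}

On $[0,M]^V$ the function $F$ is convex and takes values in $[0,M+1]$. Hoeffding's inequality gives the following.

\begin{cor}\label{cor:whp}
The average $\sigma$ of the outputs of $O(t^{-4}\log(1/\delta))$ independent runs of Algorithm~\ref{alg:slacks} satisfies $F(\sigma)\le\OPT+6t$ with probability at least $1-\delta/2$.
\end{cor}

To estimate $\OPT$ it remains to estimate $F(\sigma)$. This needs a little care, because a few vertices with very large values may carry much of the cost.

\begin{lemma}\label{lem:evalF}
For fixed $\sigma\in[0,M]^V$, one can estimate $F(\sigma)$ within $2t$, with probability $0.99$, by non-adaptively reading $\mathrm{poly}(1/t)$ coordinates of $\sigma$ and $a$.
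\end{lemma}
\begin{proof}
For $x\ge0$, the function $\chi_v(x)=\phi(x-a_v)-x$ is $2$-Lipschitz and has values in $[-2,1]$. By Observation~\ref{obs:basic}(ii), $F(\sigma)=\sum_v\pi_v[\sigma_v+\chi_v((\Gamma\sigma)_v)]$. Draw $v$ from $\pi$ and compute $\sigma_v+\chi_v((\hat\Gamma\sigma)_v)$. This number lies in $[-2,M+1]$, and its expectation is within $2\av hM/\sqrt k\le t$ of $F(\sigma)$. Average $O(t^{-4})$ independent copies.
\end{proof}

Since $F(\sigma)\ge\OPT$ for every $\sigma\ge0$, Corollary~\ref{cor:whp} and Lemma~\ref{lem:evalF} with $t=\epsilon/8$ prove the following.

\begin{thm}\label{thm:estimate}
For every hierarchy, after $(n+m)\,\mathrm{poly}(1/\epsilon)$ preprocessing time, $\OPT$ can be estimated within $\epsilon B$, with probability at least $2/3$, using $2^{O(\epsilon^{-1}\log^2(1/\epsilon))}$ operations and non-adaptive lookups.
\end{thm}

\section{The Algorithm}\label{sec:alg}
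We now have local access to a slack vector $\sigma$ for which $\Gamma\sigma$ is feasible and near-optimal. A row of $\Gamma$ may have $n$ non-zero entries, however, and the estimate $\hat\Gamma\sigma$ is usually infeasible. In this section we replace $\Gamma$ by a sparse matrix and an offset that preserve feasibility.

\begin{thm}\label{thm:main}
Every hierarchy has a non-adaptive $(\epsilon,\delta)$-smoother that uses
\[
2^{O(\epsilon^{-1}\log^2(1/\epsilon))}\cdot\log^3n\,\log(n/\delta)\log(1/\delta)
\]
lookups and operations per vertex. Its preprocessing takes time $(n+m)\,\mathrm{poly}(1/\epsilon,\log(n/\delta))$.
\end{thm}

We build the rows bottom-up. When a row becomes too dense, we split off a part that is evenly spread, since such a part can be subsampled accurately. For an integer $K$ and a vector $z\ge0$, let $\tau$ be the $K$-th largest entry of $z$, with $\tau=0$ if $z$ has fewer than $K$ positive entries. Define $\mathrm{Split}(z)=(y,f)$, where $f=\min(z,\tau)$ and $y=z-f$. Then $y$ has fewer than $K$ non-zero entries. Moreover $\|f\|_1\ge K\tau$, so
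\begin{equation}\label{eq:flat}
\|f\|_2^2\le\tau\|f\|_1\le\|f\|_1^2/K .
\end{equation}
These norms, and the inner product $f\cdot\sigma$ below, are unweighted.

The subsampled mass is not returned to the vector it came from. It moves to the next \emph{generation}, which is processed separately. All vertices use the same random subset in a generation, so $O(\log n)$ generations suffice at any depth. For $\lambda\in(0,1]$ put
\[
L=\lceil\log_2n\rceil+2,\qquad\kappa=\frac{\lambda}{6L},\qquad K=\lceil2\kappa^{-2}\ln(8nL/\delta)\rceil .
\]
In Algorithm~\ref{alg:sparse}, each of $r_v^j,y_v^j,f_v^j$ is a vector in $\mathbb R_{\ge0}^V$, and $\one_S$ is the indicator vector of $S$.

\begin{algorithm}[ht]
\caption{Sparsify-Rows}\label{alg:sparse}
$S_0\leftarrow V$, and $r_v^0\leftarrow c_v\one_{\{v\}}$ for every $v$\;
\For{$j\leftarrow0$ \KwTo $L-1$}{
\ForEach{$v$, children before parents}{
$(y_v^j,f_v^j)\leftarrow\mathrm{Split}\big(r_v^j+\sum_{u\in C(v)}A_{vu}y_u^j\big)$\;
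}
Form $S_{j+1}$ by keeping each element of $S_j$ independently with probability $1/2$\;
$r_v^{j+1}\leftarrow2f_v^j\one_{S_{j+1}}$ for every $v$\;
}
$Y_v\leftarrow\sum_{j<L}y_v^j$ and $\mu_v\leftarrow\kappa\sum_{j<L}\|f_v^j\|_1$ for every $v$\;
\Return the matrix $Y$ with rows $Y_v$, and the offset $o=P\mu$\;
\end{algorithm}

\begin{lemma}\label{lem:sparse}
Every row of $Y$ has at most $KL$ non-zero entries. For every fixed $\sigma\in[0,1]^V$, with probability at least $1-\delta$, the vector $x=Y\sigma+o$ is feasible and
\[
\Gamma\sigma\le x\le\Gamma\sigma+\lambda h .
\]
\end{lemma}
\begin{proof}
The sparsity is clear. By induction, the vectors $r_v^j,y_v^j,f_v^j$ are supported on $S_j$ and are determined by $S_0,\dots,S_j$. Given these sets, the entries of $r_v^{j+1}-f_v^j$ are those of $f_v^j$ with independent uniform signs. By Hoeffding's inequality and~\eqref{eq:flat}, each of the inequalities
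\begin{equation}\label{eq:good}
|(r_v^{j+1}-f_v^j)\cdot\sigma|\le\kappa\|f_v^j\|_1,\qquad
|(r_v^{j+1}-f_v^j)\cdot\one|\le\kappa\|f_v^j\|_1
\end{equation}
fails with probability at most $2e^{-\kappa^2K/2}\le\delta/(4nL)$. Also
\[
\Pr[|S_{L-1}|\ge K]\le(n2^{1-L})^K\le2^{-K}\le\delta/2 .
\]
So with probability at least $1-\delta$, \eqref{eq:good} holds for all $v$ and $j$, and $|S_{L-1}|<K$. Assume this from now on. Then $f_v^{L-1}=0$ and $r_v^L=0$ for all $v$.

By construction,
\begin{equation}\label{eq:conserve}
y_v^j-\sum_uA_{vu}y_u^j=r_v^j-f_v^j .
\end{equation}
Sum over $j$ and take the inner product with $\sigma$. Using $r_v^L=0$ and $o-Ao=\mu$, we get
\[
(x-Ax)_v=c_v\sigma_v+\mu_v+\sum_{j<L}(r_v^{j+1}-f_v^j)\cdot\sigma .
\]
By~\eqref{eq:good} the last sum has absolute value at most $\mu_v$. Hence $c\sigma\le x-Ax\le c\sigma+2\mu$. Multiplying by $P\ge0$ gives $\Gamma\sigma\le x\le\Gamma\sigma+2P\mu$. In particular $x$ is feasible.

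It remains to bound $P\mu$. Let $\bar r^j,\bar y^j,\bar f^j\in\mathbb R^V$ have $v$-th entries $\|r_v^j\|_1,\|y_v^j\|_1,\|f_v^j\|_1$. Adding up the entries in~\eqref{eq:conserve} shows that $P(\bar r^j-\bar f^j)=\bar y^j\ge0$. By~\eqref{eq:good}, $\bar r^{j+1}\le(1+\kappa)\bar f^j$. Since $P\bar r^0=Pc=h$ and $\kappa L\le1$, induction gives
\[
P\bar f^j\le P\bar r^j\le(1+\kappa)^jh\le3h .
\]
Therefore $2P\mu\le6\kappa Lh=\lambda h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t=\epsilon/7$. The preprocessing generates the maps for Corollary~\ref{cor:whp}, which implicitly define $\sigma\in[t,M]^V$ as a function of $a$. Independently, it runs Algorithm~\ref{alg:sparse} with $\lambda=t/M$ and failure probability $\delta/2$. On request $v$, the smoother computes the at most $KL$ coordinates of $\sigma$ in the support of $Y_v$, and returns
\[
x_v=Y_v\cdot\sigma+Mo_v .
\]
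Condition on $\sigma$ and apply Lemma~\ref{lem:sparse} to $\sigma/M$. With overall probability at least $1-\delta$, the vector $x$ is feasible, $\Gamma\sigma\le x\le\Gamma\sigma+th$, and $F(\sigma)\le\OPT+6t$. Then $\av{\phi(x-a)}\le F(\sigma)+t\av h\le\OPT+\epsilon$. The resource bounds are checked below.
\end{proof}

\paragraph{Running Time.} A request evaluates $KL=O(t^{-4}\log^3n\log(n/\delta))$ coordinates of $\sigma$, each with $Q(t)\log(1/\delta)$ lookups and operations. The preprocessing generates $\mathrm{poly}(1/t)\log(1/\delta)$ maps, each in linear time. In Algorithm~\ref{alg:sparse}, the vector split at $v$ has at most $1+LK|C(v)|$ non-zero entries in every generation. With sparse vectors, that algorithm therefore takes time $(n+m)\,\mathrm{poly}(K,L)$.

\section{Conclusions and Future Work}\label{sec:conclusion}
With bounded targets and an additive error, smoothing under sums or averages requires reading very little of the input, on any DAG that is known in advance. The exponent in the dependence on $1/\epsilon$ is determined up to logarithmic factors. We have not optimized the constants, and the bounds as stated are not practical.

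Three questions remain. We do not know the right power of $\log n$ in Theorem~\ref{thm:main}. Our lower bound uses instances with large optimum, so it leaves open whether cost $O(\OPT)+\epsilon B$ can be reached with $\mathrm{poly}(\log n/\epsilon)$ lookups. Finally, one could ask for local smoothers when the graph, too, can only be explored locally.

\appendix
\section{The $\ell_p$-Norms and Graphs with Cycles}\label{app:lp}
For $1<p<\infty$ let $\cost_p(x)=\sum_vw_v|x_v-a_v|^p$, let $\OPT_p$ be its minimum over feasible $x$, and let $B_p=\sum_vw_vb_v^p$. Here we assume that the caps are feasible, that is, $b\ge Ab$. This holds for averages with unit caps. It holds for sums when the cap of each topic is at least the total cap of its children.

\begin{thm}\label{thm:lp}
If $b\ge Ab$, the lookup bounds of Theorems~\ref{thm:estimate} and~\ref{thm:main}, evaluated at $\epsilon/p$, suffice for the objective $\cost_p$ with additive error $\epsilon B_p$.
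\end{thm}
\begin{proof}
Normalize as before, but with $\pi_v=w_vb_v^p/B_p$. Then $\one$ is feasible. Take $\omega(\gamma)=|\gamma|^q/q$ with $1/p+1/q=1$. This satisfies the assumptions of Section~\ref{sec:approach}, and $\phi(z)=|z|^p/p$ for $|z|\le1$.

If $x$ is feasible, then so is $\min(x,\one)$, and none of its coordinates is farther from the target. Hence both $\av{\phi(x-a)}$ and $\av{|x-a|^p}/p$ are minimized in $[0,1]^V$, where they agree. Their common minimum is $\OPT_p/(pB_p)$, and it is attained at some $x$ with $\av x\le2$, as Lemma~\ref{lem:spread} requires. The proofs of the two theorems now apply to $\phi$ with accuracy $\epsilon/p$. The smoother returns $\min(x_v,1)$.
\end{proof}

\begin{remark}
If preprocessing time is ignored, Theorems~\ref{thm:estimate}, \ref{thm:main} and~\ref{thm:lp} hold for every non-negative matrix $A$ of spectral radius less than $1$. This covers the non-negative superharmonic functions of any finite Markov chain that is killed almost surely. Indeed, $P\ge0$ still exists, and acyclicity was used in only three places. The maps of Lemma~\ref{lem:tables} can be sampled directly from the rows of $\Gamma$ and $\Gamma^*$. The right side of~\eqref{eq:spread} maps the box $0\le y\le x$ continuously to itself, so it has a fixed point by Brouwer's theorem. Likewise $\mathrm{Split}$ is continuous, and the equations for generation $j$ map the box $0\le y_v^j\le\sum_uP_{vu}r_u^j$ to itself. We choose a fixed point before drawing $S_{j+1}$.
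\end{remark}

\section{Nearly Feasible Targets}\label{app:test}
\begin{thm}\label{thm:test}
For every hierarchy the following can be done non-adaptively, with success probability at least $2/3$.
\begin{enumerate}
\item With $\mathrm{poly}(1/\epsilon)$ lookups, distinguish $\OPT\le\epsilon^2B/192$ from $\OPT\ge\epsilon B$.
\item With $\mathrm{poly}(1/\epsilon)\log^4n$ lookups per vertex, locally compute a feasible $x$ with $\cost(x)\le9\,\OPT/\epsilon+\epsilon B$.
\end{enumerate}
\end{thm}
\begin{proof}
We apply the spreading step directly to the targets. For a vector $f$, define $y=Rf$ by
\[
y_v=\frac{t(Ay)_v+c_vf_v}{t+c_v}\qquad(v\in V).
\]
Then $R$ is a non-negative matrix. As in Lemma~\ref{lem:spread}, $Rx\le x$ for feasible $x$, and $Rf=\Gamma(f-Rf)/t$ for all $f$. The latter gives $\av{Rf}=\av f/(1+t)$.

Let $\nu=\av{(Ra-a)^+}$ and let $x$ be optimal. From $Rx\le x$ we get $Ra-a\le R(a-x)^++(x-a)^+$, and so $\nu\le\OPT$. Put $\sigma=(a-Ra)^+/t$. Then $\Gamma\sigma=Ra+\Gamma(Ra-a)^+/t$, and
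\[
F(\sigma)\le\av{|Ra-a|}+\nu/t=\av{a-Ra}+2\nu+\nu/t\le t+3\,\OPT/t .
\]
We have $R=(I-A')^{-1}\mathrm{diag}(c')$, with $A'_{vu}=tA_{vu}/(t+c_v)$ and $c'_v=c_v/(t+c_v)$. The first construction of Lemma~\ref{lem:tables} therefore gives a $k$-sample estimate $\hat Ra\ge0$ with $\E\langle|\hat Ra-Ra|\rangle\le\av{R\one}/\sqrt k\le1/\sqrt k$. Let $\hat\sigma=(a-\hat Ra)^+/t\in[0,M]^V$. Each of its coordinates needs $k+1$ lookups, and $\E\av{|\hat\sigma-\sigma|}\le t/100$. Since $|F(\hat\sigma)-F(\sigma)|\le\av{|\hat\sigma-\sigma|}$, with probability $0.99$ we have
\[
\OPT\le F(\hat\sigma)\le2t+3\,\OPT/t .
\]
For part 1, take $t=\epsilon/8$ and apply Lemma~\ref{lem:evalF}. The estimate is at most $5t$ in the first case and at least $6t$ in the second. For part 2, take $t=\epsilon/3$ and use $\hat\sigma$ in the proof of Theorem~\ref{thm:main}, which adds at most $t$ to the cost.
\end{proof}

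\section{Lower Bounds}\label{app:lower}
\begin{thm}\label{thm:lower}
For every sufficiently small $\epsilon$ there is a DAG, with depth and degrees bounded by absolute constants, for which the following holds with unit coefficients, weights and caps. Every algorithm that estimates $\OPT$ within $\epsilon n$ with probability $2/3$ makes $2^{\Omega(\epsilon^{-1}/\log(1/\epsilon))}$ lookups in the worst case, even if it is adaptive. The same bound holds for the worst-case number of lookups per vertex of an $(\epsilon,1/3)$-smoother.
\end{thm}
\begin{proof}
We write a Hadamard-type transform as a sparse linear system, and encode the residual of that system as a smoothing cost. We use targets in $[0,6]$. Dividing them by $6$ changes $\epsilon$ only by a constant factor.

\paragraph{The linear system.} Let $d$ be large and $N=4^d$. The $4\times4$ matrix $Z=\frac12\one\one^{\mathsf T}-I$ is orthogonal and has entries $\pm\frac12$. On vectors indexed by $[4]^d$, let $Z_l$ apply $Z$ along the $l$-th coordinate. Then $W=Z_d\cdots Z_1$ is orthogonal and has entries $\pm2^{-d}$.

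Take variables $z_i^l$ for $0\le l\le d$ and $i\in[4]^d$. For each $l\ge1$ and each set $J$ of four indices differing only in coordinate $l$, add three new variables $u,u',u''$ and the equations
\[
\sum_{i\in J}z_i^{l-1}+u+u'=0,\qquad u+u''=0,\qquad u'+u''=0,\qquad z_i^l+z_i^{l-1}+u=0\quad(i\in J).
\]
They say that $u=u'=-u''=-\frac12\sum_{i\in J}z_i^{l-1}$ and $z^l=Z_lz^{l-1}$. If the left sides are instead $\zeta,\zeta',\zeta'',\zeta_i$, then $(z^l-Z_lz^{l-1})_i=\zeta_i-\frac12(\zeta+\zeta'-\zeta'')$. So $\|z^l-Z_lz^{l-1}\|_1$ is at most twice the total absolute residual in layer $l$.

Let $\Lambda=2\sqrt{\ln d}$ and write $\bar\alpha=\clip_{[-1,1]}(\alpha/\Lambda)$. Given $\alpha,\beta\in\mathbb R^N$, add the boundary equations $z^0_i=\bar\alpha_i$ and $z^d_i=\bar\beta_i$. Every equation $e$ now has the form $\sum_{i\in e}\xi_i=\rho_e$, with $|e|\le6$ variables and $|\rho_e|\le1$. Every variable occurs in at most $6$ equations. Define
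\[
\Res=\min_{\|\xi\|_\infty\le1}\sum_e\Big|\sum_{i\in e}\xi_i-\rho_e\Big| .
\]

\paragraph{The DAG.} For a variable $i$ occurring in $D_i$ equations, create a path of $D_i$ vertices with target $1$, and call its top vertex $v_i$. For an equation $e$, create two vertices, each with children $\{v_i:i\in e\}$ and target $a_e=(|e|+\rho_e)/2$. There are $n=O(dN)$ vertices, and the depth and degrees are bounded.

Let $b'$ equal $1$ on the paths and $|e|$ on the vertices of equation $e$. This vector is feasible and $b'\ge a$, so by Observation~\ref{obs:basic}(iii) we may restrict to $x\le b'$. Fix the values $x_i\in[0,1]$ of the vertices $v_i$, and let $X_e=\sum_{i\in e}x_i$. The best completion pays $D_i(1-x_i)$ on path $i$, and $(X_e-a_e)^+$ on each of the two vertices of $e$. The total is
\[
\sum_e\big(|e|-X_e+2(X_e-a_e)^+\big)=\sum_e\big(|e|-a_e+|X_e-a_e|\big).
\]
Substituting $x_i=(1+\xi_i)/2$ gives
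\begin{equation}\label{eq:optres}
2\,\OPT=\sum_e|e|-\sum_e\rho_e+\Res .
\end{equation}

\paragraph{Two distributions.} Let $\alpha$ be a standard Gaussian vector. In the \emph{correlated} case $\beta=W\alpha$. In the \emph{independent} case $\beta$ is an independent standard Gaussian vector. Asymptotics are for $d\to\infty$. In both cases $|\sum_e\rho_e|\le N^{2/3}$ with probability $1-o(1)$, by Chebyshev's inequality applied separately to $\sum_i\bar\alpha_i$ and $\sum_i\bar\beta_i$. We will use that a standard Gaussian $g$ has $\E(|g|-\Lambda)^+\le e^{-\Lambda^2/2}=d^{-2}$.

In the correlated case, solve the homogeneous equations starting from $z^0=\alpha$. Every variable is then a standard Gaussian, and $z^d=\beta$. Divide all variables by $\Lambda$ and clip them to $[-1,1]$. The boundary equations now hold exactly, and each of the other $O(dN)$ equations has expected absolute residual $O(d^{-2})$. Thus $\E\,\Res=O(N/d)$, and $\Res=o(N/\Lambda^2)$ with probability $1-o(1)$.

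In the independent case, take $\xi$ attaining $\Res$. Put $\Delta^0=z^0-\bar\alpha$, $\Delta^l=z^l-Z_lz^{l-1}$ for $1\le l\le d$, and $\Delta^{d+1}=\bar\beta-z^d$. Then $\|\Delta^l\|_\infty\le3$ and $\sum_l\|\Delta^l\|_1\le2\Res$. Moreover $\bar\beta-W\bar\alpha=\sum_lW_l\Delta^l$, where $W_l=Z_d\cdots Z_{l+1}$ and $W_d=W_{d+1}=I$. Taking the inner product with $\beta$,
\[
\beta\cdot\bar\beta-\beta\cdot W\bar\alpha\le2\Lambda\Res+3\sum_{l,i}\big(|(W_l^{\mathsf T}\beta)_i|-\Lambda\big)^+ .
\]
The last sum has expectation $O(N/d)$. The term $\beta\cdot W\bar\alpha$ has mean zero and variance at most $N$. Finally $\beta\cdot\bar\beta\ge|\{i:|\beta_i|\ge1\}|/\Lambda$, which is at least $0.3N/\Lambda$ with probability $1-o(1)$. Hence $\Res\ge0.1N/\Lambda^2$ with probability $1-o(1)$.

By~\eqref{eq:optres}, the values of $\OPT$ in the two cases are separated by $\Omega(N/\log d)=\Omega(n/(d\log d))$, with probability $1-o(1)$. For a suitable $d=\Theta(\epsilon^{-1}/\log(1/\epsilon))$, an estimator as in the theorem therefore distinguishes the cases with advantage $1/3-o(1)$.

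\paragraph{Indistinguishability.} Each target is either fixed or a function of one coordinate of $(\alpha,\beta)$, so we may let the algorithm read these coordinates directly. Fix its coins, and suppose that it reads $q\le2^{d/2}/2$ distinct coordinates. The answer sequence $y\in\mathbb R^q$ determines which ones were read.

In the independent case $y$ has the standard Gaussian density. In the correlated case, its density at $y$ is that of a centered Gaussian with covariance $\Sigma$, the covariance matrix of the coordinates read on answers $y$. This matrix has unit diagonal, and its other entries have absolute value at most $2^{-d}$. So $\|\Sigma-I\|\le q2^{-d}\le\frac12$ in operator norm, $\|\Sigma^{-1}-I\|\le2q2^{-d}$, and $\det\Sigma\le1$ by Hadamard's inequality. The ratio of the correlated density to the independent one is thus at least
\[
\exp(-q2^{-d}\|y\|_2^2)\ge1-q2^{-d}\|y\|_2^2 .
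\]
The total variation distance is therefore at most $q^22^{-d}\le1/4$, a contradiction. This proves the bound for estimators.

\paragraph{Smoothers.} If $x$ is a successful output of a smoother on these inputs, then $\min(x,b')$ is feasible, has bounded coordinates, and has cost between $\OPT$ and $\cost(x)$. Its cost can be estimated within $\epsilon n$ by requesting $O(\epsilon^{-2})$ random vertices. The median of a constant number of independent repetitions estimates $\OPT$ within $O(\epsilon n)$ with probability $2/3$. The factor $O(\epsilon^{-2})$ is absorbed in the exponent.
\end{proof}

\begin{remark}\label{rem:additive}
A purely multiplicative guarantee needs $n-2$ lookups at some vertex when $\delta<1/n$. Consider the sum constraint on a star with $n-1$ leaves of target $1$ and a root of target $n-2$. This input $a$ is infeasible. Setting any one leaf to $0$ gives a feasible input, which must be returned unchanged. Fix a preprocessing outcome that succeeds on all these $n$ inputs. If a vertex $v$ makes fewer than $n-2$ lookups on $a$, it misses some leaf other than itself, and so it returns $a_v$. If all vertices do this, the output is infeasible. For estimation, telling $\OPT=0$ from $\OPT>0$ takes $\Omega(n)$ lookups already on a union of disjoint edges.
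\end{remark}

\begin{remark}\label{rem:iso}
Fischer et al.~\cite{fln} show that, for some constant $\epsilon>0$, there are $n$-vertex DAGs on which every non-adaptive $\epsilon$-tester for monotonicity of Boolean functions, even with two-sided error, makes $n^{\Omega(1/\log\log n)}$ queries. For Boolean targets, the optimum of $\ell_1$ isotonic regression equals the Hamming distance to monotonicity: clip an optimal solution to $[0,1]$ and threshold it at a uniformly random level. So an estimator for that optimum is a tester. A smoother gives an estimator, by clipping and sampling as above. Theorems~\ref{thm:estimate} and~\ref{thm:main} therefore both fail when the sum of the children is replaced by their maximum.
\end{remark}

\end{document}
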